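\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}
\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\E{\mathcal{E}}
\def\Nn{\mathcal{N}}
\def\Hh{\mathcal{H}}
\def\dd{\mathfrak{d}}
\newcommand{\Fin}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Null controllability for parabolic-elliptic systems coupled across a rough interface away from the control region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a heat equation coupled to an elliptic or a fast parabolic equation, in dimension $N\ge2$. The control acts only in the second equation, and the coefficient $b$ that carries its effect to the first one may vanish on the whole control region. We assume that $b$ jumps from zero to a non-vanishing $C^2$ function across a small piece of hypersurface, which can be reached from the control region within $\{b=0\}$. This piece is of class $C^{1,\alpha}$, $0<\alpha<1$, and uniformly no smoother, a property that holds for an open and dense set of $C^{1,\alpha}$ graphs.

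Under the usual coercivity condition on the second equation, we prove null controllability in any time for bounded potentials depending on $x$ and $t$, uniformly in the relaxation parameter. No geometric control condition is needed. Global null controllability follows for Lipschitz nonlinearities in the first unknown. Some roughness is necessary: for an interior coupling region of class $C^{2,1}$ that does not meet the control region, suitable bounded potentials destroy even approximate controllability.
\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 93B05, 93B07, 35M33, 35B60.

\noindent{\bf Keywords:} Null controllability, parabolic-elliptic systems, disjoint control and coupling regions, Carleman inequalities.

\section{Introduction and main results}

Let $\Om\subset\R^N$, $N\ge2$, be a bounded connected open set with smooth boundary and let $\Og\subset\Om$ be open and non-empty. For $T>0$, set $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Om)$, and $\mu_1$ for the first Dirichlet eigenvalue of $-\Delta$.

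Given $\eps\in[0,1]$, we study the semilinear system
\begin{equation}\label{semi}
\left\{\begin{array}{ll}
y_t-\Delta y=F_0(y)+b(x)z&\text{in }Q,\\
\eps z_t-\Delta z=f_0(y)+d(x)z+w1_\Og&\text{in }Q,\\
y=z=0&\text{on }\Sigma,\\
y(\cdot\,,0)=y^0,\quad \eps z(\cdot\,,0)=\eps z^0&\text{in }\Om
\end{array}\right.
\end{equation}
and its linear counterpart
\begin{equation}\label{lin}
\left\{\begin{array}{ll}
y_t-\Delta y=a(x,t)y+b(x,t)z&\text{in }Q,\\
\eps z_t-\Delta z=c(x,t)y+d(x,t)z+w1_\Og&\text{in }Q,
\end{array}\right.
\end{equation}
with the same boundary and initial conditions. They are parabolic-elliptic for $\eps=0$ and parabolic for $\eps>0$. We always assume that
\begin{equation}\label{coef}
a,b,c,d\in L^\infty(Q),\qquad d\le\mu<\mu_1\ \text{ a.e.}
\end{equation}
The size of a state is measured by $|(y,z)|_\eps=(\|y\|^2+\eps\|z\|^2)^{1/2}$. A function $w\in L^2(\Og\times(0,T))$ will be called a {\it null control} at time $T$ if $w$, $y$ and $z$ vanish for all $t$ close to $T$.

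The control reaches $y$ only through the term $bz$. In reaction-diffusion models, $z$ is a fast species supplied in $\Og$, and $\{b\ne0\}$ is the place where it reacts, for instance a catalyst or a tissue. There is no reason for these two sets to meet.

Fern\'andez-Cara, Limaco and de Menezes \cite{FLM} proved that \eqref{semi} is null-controllable, uniformly in $\eps$, when $b$ is a non-zero constant. The Carleman method behind this result needs $b$ to have a sign and to stay away from zero in an open subset of $\Og$; see \cite{CGP,GT}, the survey \cite{survey} and, for later work on parabolic-elliptic systems, \cite{BH}.

When $b=0$ in $\Og$, the problem is different and has mostly been studied for two parabolic equations with time-independent coefficients. Approximate controllability of cascade systems is proved in \cite{KT}. Null controllability is obtained in \cite{Al,AL} from results for the wave equation; there, $b$ has a sign and both regions satisfy the geometric control condition. In dimension one, a positive minimal time can appear \cite{minT,LPT}. These methods are spectral or hyperbolic. They do not apply to bounded potentials that depend on time, which are the ones produced by the linearization of \eqref{semi}.

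The purpose of this paper is to treat such potentials, with no condition on the rays of $\Om$. We replace the overlap of the two regions by a local property of the boundary of the coupling region.

Fix $\alpha\in(0,1)$ and a ball $B'\subset\R^{N-1}$. We say that $\gamma\in C^{1,\alpha}(\overline{B'})$ is {\it rough} if there is $c_0>0$ such that
\begin{equation}\label{rough}
\inf_{A\text{ affine}}\ \sup_{B'(x',r)}|\gamma-A|\ \ge\ c_0\,r^{1+\alpha}\quad\text{for every ball }B'(x',r)\subset B'.
\end{equation}
This is the typical behavior in $C^{1,\alpha}$:

\begin{proposition}\label{generic}
The rough functions form an open and dense subset of $C^{1,\alpha}(\overline{B'})$.
\end{proposition}

Our hypothesis on the coupling is the following.

\begin{itemize}
\item[{\bf(H)}] In some orthonormal coordinates $x=(x',x_N)$, there is a ball $B\Subset\Om$ centered on the graph $S$ of a rough function $\gamma_0$, defined on the projection of $B$. Put $B^\pm=\{x\in B:\pm(x_N-\gamma_0(x'))>0\}$. There are a connected open set $G\subset\Om$ and a function $b_0\in C^2(\overline B)$ without zeros such that
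$$
B^+\subset G,\quad G\cap\Og\ne\emptyset,\quad b=0\text{ in }G\times(0,T),\quad b=b_0\text{ in }B^-\times(0,T).
$$
\end{itemize}

No sign or regularity is required of $b$ elsewhere. For example, let $b=1_\omega$, where $\omega\Subset\Om$ is a non-empty open set of class $C^{1,\alpha}$, $\Om\setminus\overline\omega$ is connected and $\Og\cap\omega=\emptyset$. Then (H) holds as soon as one patch of $\partial\omega$, however small, is a rough graph. The sizes and positions of $\omega$ and $\Og$ play no role.

Our main results are the following two theorems.

\begin{theorem}\label{th1}
Assume \eqref{coef} and {\rm(H)}, and let $k>1$. For every $T>0$, $\eps\in[0,1]$ and $y^0,z^0\in L^2(\Om)$, system \eqref{lin} has a null control at time $T$ with
\begin{equation}\label{cost}
\|w\|_{L^2(\Og\times(0,T))}\le Ce^{C/T^k}\,|(y^0,z^0)|_\eps .
\end{equation}
The constant $C$ depends only on $k$, $\Om$, $\Og$, $\mu$, the data in {\rm(H)} and a bound for the $L^\infty$ norms of $a,b,c,d$.
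\end{theorem}

\begin{theorem}\label{th2}
Let $F_0$ and $f_0$ be globally Lipschitz, with $F_0(0)=f_0(0)=0$. Let $b,d\in L^\infty(\Om)$ satisfy \eqref{coef} and {\rm(H)}, and let $k>1$. For every $T>0$, $\eps\in[0,1]$ and $y^0,z^0\in L^2(\Om)$, system \eqref{semi} has a null control $w_\eps$ at time $T$ satisfying \eqref{cost}, with $C$ independent of $T$, $\eps$ and the initial data.

These controls can be chosen so that, along a subsequence of any sequence $\eps\to0$, they converge weakly in $L^2$ to a null control of the parabolic-elliptic system.
\end{theorem}

Theorem~\ref{th1} is false for smooth interfaces:

\begin{proposition}\label{smooth}
Let $\omega\Subset\Om$ be a non-empty open set of class $C^{2,1}$ with $\omega\cap\Og=\emptyset$, and let $b=1_\omega$, $d=0$. There are $a,c\in L^\infty(\Om)$ such that \eqref{lin} is neither null-controllable nor approximately controllable, for any $T>0$ and any $\eps\in[0,1]$.
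\end{proposition}

We do not decide what happens for interfaces whose regularity lies between $C^{1,1}$ and $C^{2,1}$. Nor do we treat a control placed in the first equation.

Let us describe the proof of Theorem~\ref{th1}. Let $(\varphi,\psi)$ solve the adjoint system, with $\psi$ small in $\Og$. Since $\psi$ satisfies a closed equation in $G$, it remains small up to a short distance from $S$. On the other hand, the source $b\varphi$ has a rough edge, which is visible from $B^+$ unless $\varphi$ and $\nabla\varphi$ almost vanish on $S$. We thus gain the Cauchy data of both components on $S$, and conclude with a Carleman estimate whose weight has a ridge along $S$.

At frequency $\nu$, all this costs $\exp(C\nu^{1+2\eta})$ with $\eta>0$ small, whereas a weight in time gains $\exp(-\nu^2T/16)$. As in the method of Lebeau and Robbiano \cite{LR,Mi}, the gap between the two exponents yields observability. However, no spectral decomposition is used.

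The qualitative principle that an irregular boundary radiates comes from scattering theory, where it is proved through free boundary regularity by Cakoni and Vogelius \cite{CV} and by Salo and Shahgholian \cite{SS}. Proposition~\ref{local} below is a quantitative, time-dependent form of this principle, obtained by a different argument.

Section~\ref{S2} contains the Carleman estimates and Section~\ref{S3} the estimate near the interface. Theorems~\ref{th1} and~\ref{th2} are proved in Sections~\ref{S4} and~\ref{S5}. Well-posedness and Propositions~\ref{generic} and~\ref{smooth} are treated in Appendix~A.

\section{Some Carleman estimates}\label{S2}

After reversing time and renaming the coefficients, the adjoint of \eqref{lin} is
\begin{equation}\label{adj}
\left\{\begin{array}{ll}
\varphi_t-\Delta\varphi=a\varphi+c\psi&\text{in }Q,\\
\eps\psi_t-\Delta\psi=b\varphi+d\psi&\text{in }Q,\\
\varphi=\psi=0&\text{on }\Sigma.
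\end{array}\right.
\end{equation}
We write $X=(\varphi,\psi)$ and assume $T\le1$ until further notice. By Appendix~A,
\begin{equation}\label{energy}
|X(t')|_\eps^2+\int_t^{t'}\|X\|_{H^1_0}^2\le C|X(t)|_\eps^2,\qquad 0\le t\le t'\le T.
\end{equation}
For $E\subset\Om$, the norm of $L^2(E\times(0,T))$ is denoted by $\|\cdot\|_E$. We fix
\begin{equation}\label{eta}
0<\eta\le\min\Big\{\frac\alpha2,\frac{1-\alpha}{N+3}\Big\}.
\end{equation}
Constants may depend on $\eta$ and on the quantities listed in Theorem~\ref{th1}. They never depend on $\eps$, $T$, $X$ or the large parameters.

Let $\nu\ge1/T$ be large and let $\vartheta(t)=(t-T/2)^2/T$, so that $|\vartheta'|\le1$ and $|\vartheta''|\le2\nu$. Choose $\zeta\in C_c^\infty(T/8,7T/8)$ with $0\le\zeta\le1$, $\zeta=1$ on $[T/4,3T/4]$ and $|\zeta'|\le C/T$. Set
$$
U=(u_1,u_2)=\zeta e^{-\nu^2\vartheta}X,\qquad P_\eps=\eps\partial_t-\Delta+\eps\nu^2\vartheta'(t),
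$$
$$
\E=\|\psi\|_\Og+\nu e^{-\nu^2T/16}|X(0)|_\eps .
$$
Since $\vartheta\ge T/16$ wherever $\zeta\ne1$, we have
\begin{equation}\label{eqU}
\begin{array}{c}
P_1u_1=au_1+cu_2+g_1,\qquad P_\eps u_2=bu_1+du_2+g_2,\\[3pt]
\|(g_1,g_2)\|_\Om+\|e^{-\nu^2\vartheta}X-U\|_\Om\le C\E.
\end{array}
\end{equation}

Call a real function $u$ {\it admissible} for $P_\eps$ if $u\in L^2(0,T;H^2\cap H^1_0(\Om))$, $\eps u_t\in L^2(Q)$ and $u$ vanishes near $t=0$ and $t=T$. Thus $u_1$ is admissible for $P_1$ and $u_2$ for $P_\eps$. Multiplying $P_\eps u$ by $\theta^2u$, where $\theta=\theta(x)$ is Lipschitz, we get the Caccioppoli inequality
\begin{equation}\label{cacc}
\iint_Q\theta^2|\nabla u|^2\le C\iint_Q(|\nabla\theta|^2+\nu^2\theta^2)u^2+C\iint_Q\theta^2|P_\eps u|^2 .
\end{equation}

The next estimate is the classical Carleman computation. We give it because we need weights with large second derivatives.

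\begin{proposition}\label{carl}
For every $c_1\in(0,1]$ there are $\kappa,C>0$ with the following property. Let $u$ be admissible and supported in $Z\times(0,T)$, with $Z\subset\overline\Om$ compact. Let $\ell$ be $C^3$ and $\varpi$ be $C^1$ near $Z$, and let $\tau\ge\nu/\kappa$. Assume that, on $Z$,
\begin{equation}\label{pc}
|\nabla\ell|\ge c_1,\qquad \ell''(\nabla\ell,\nabla\ell)\ge3\varpi|\nabla\ell|^2,\qquad \ell''\ge-\varpi\,{\rm Id},
\end{equation}
\begin{equation}\label{slow}
1\le\varpi\le\kappa\tau,\qquad|\nabla\Delta\ell|+|\nabla\varpi|\le\kappa\tau\varpi,
\end{equation}
and that the outer normal derivative $\partial_{\bf n}\ell$ is non-positive on $Z\cap\partial\Om$. Then
$$
\tau^3\iint_Q\varpi e^{2\tau\ell}u^2\le C\iint_Qe^{2\tau\ell}|P_\eps u|^2 .
$$
\end{proposition}

\noindent{\sc Proof:}
Put $v=e^{\tau\ell}u$ and $q=\eps\nu^2\vartheta'$. Then $e^{\tau\ell}P_\eps u=M_1+M_2$, where
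$$
M_1=-\Delta v-\tau^2|\nabla\ell|^2v+qv,\qquad M_2=\eps v_t+2\tau\nabla\ell\cdot\nabla v+\tau(\Delta\ell)v .
$$
Integration by parts gives
\begin{align*}
\iint M_1M_2&=\iint\Big[2\tau\ell''(\nabla v,\nabla v)+2\tau^3\ell''(\nabla\ell,\nabla\ell)v^2+\tau v\nabla v\cdot\nabla\Delta\ell-\frac\eps2q'v^2\Big]\\
&\quad-\tau\iint_\Sigma\partial_{\bf n}\ell\,|\partial_{\bf n}v|^2,\\
\iint M_1\varpi v&=\iint\Big[\varpi|\nabla v|^2-\tau^2\varpi|\nabla\ell|^2v^2+v\nabla v\cdot\nabla\varpi+q\varpi v^2\Big].
\end{align*}
We have $|q|\le\kappa^2\tau^2$ and $|q'|\le2\kappa^3\tau^3$. Hence, by \eqref{pc} and \eqref{slow},
$$
\iint M_1(M_2+4\tau\varpi v)\ge(2c_1^2-C\kappa)\iint\varpi\big(\tau|\nabla v|^2+\tau^3v^2\big).
$$
The left-hand side is at most
$$
\frac12\iint|M_1+M_2+4\tau\varpi v|^2\le\iint e^{2\tau\ell}|P_\eps u|^2+16\kappa\tau^3\iint\varpi v^2 .
$$
It suffices to take $\kappa$ small.
\Fin

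\begin{corollary}\label{prop}
Let $B_0\subset\Om$ be a ball and let $G_0\subset G$ be compact. For large $\nu$,
\begin{equation}\label{global}
\|U\|_\Om\le e^{C\nu}\big(\|U\|_{B_0}+\E\big),
\end{equation}
\begin{equation}\label{inter}
\|u_2\|_{G_0}\le e^{C\tau}\E+e^{-\tau/C}\|U\|_\Om\qquad\text{for all }\tau\ge C\nu .
\end{equation}
\end{corollary}

\noindent{\sc Proof:}
Given a smooth bounded connected open set $D$ and a ball in $D$, there is $\alpha_0\in C^\infty(\overline D)$ which is positive in $D$, vanishes on $\partial D$ and has all its critical points in that ball \cite{FI}. Outside the ball, \eqref{pc} holds for $\ell=e^{\lambda\alpha_0}$ and $\varpi=(1+\|\alpha_0''\|_{L^\infty})\lambda\ell$, if $\lambda$ is a large constant. Also, \eqref{slow} holds for large $\tau$.

To prove \eqref{global}, take $D=\Om$, a ball compactly contained in $B_0$, and $\tau=C\nu$. Apply Proposition~\ref{carl} to $\chi u_1$ and $\chi u_2$, where $\chi=0$ on that ball and $1-\chi\in C_c^\infty(B_0)$. The potentials in \eqref{eqU} are absorbed by the factor $\tau^3$, and the commutators are estimated by \eqref{cacc}.

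To prove \eqref{inter}, take $D\Subset G$ containing $G_0$ and a closed ball of $G\cap\Og$, with the critical points in that ball. Recall that $P_\eps u_2=du_2+g_2$ in $G$. We cut off $u_2$ around the ball, inside $\Og$, and also in a thin neighborhood of $\partial D$ where $\ell\le\min_{G_0}\ell-1/C$. The first cut-off and $g_2$ give the first term of \eqref{inter}. The second cut-off gives the second term.
\Fin

We now construct weights adapted to $S$. First, observe that \eqref{rough} has an intrinsic form: for $x\in S$ near the center of $B$ and small $r$,
\begin{equation}\label{slab}
S\cap B(x,r)\text{ is contained in no slab of width }r^{1+\alpha}/C .
\end{equation}
Indeed, such a slab would be almost parallel to the tangent plane at $x$, and would provide an affine approximation of $\gamma_0$ contradicting \eqref{rough}. Conversely, \eqref{slab} implies \eqref{rough} on small balls in any coordinates in which $S$ is a graph. So we may assume that $B$ is centered at $0$, with $\gamma_0(0)=0$ and $\nabla\gamma_0(0)=0$. We write $B_r=B(0,r)$ and
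$$
h(x)=x_N-\gamma_0(x'),\qquad\dd(x)={\rm dist}(x,S).
$$

Following Lieberman \cite{Li}, define a regularized signed distance $\rho$ near $0$ by
$$
x_N=\rho+J(x',\rho),\qquad J(x',\rho)=\int\gamma_0(x'+\rho\xi)j(\xi)\,d\xi,
$$
where $j$ is an even mollifier. One has $J=\gamma_0+O(|\rho|^{1+\alpha})$, $\partial_\rho J=O(|\rho|^\alpha)$ and $D^iJ=O(|\rho|^{1+\alpha-i})$ for $i=2,3$. By the implicit function theorem, $\rho$ is $C^1$ near $0$ and smooth outside $S$, and
\begin{equation}\label{rho}
\nabla\rho(0)=e_N,\qquad\rho=h+O(|h|^{1+\alpha}),\qquad|D^i\rho|\le C|\rho|^{1+\alpha-i}\quad(i=2,3).
\end{equation}

Let $r_0$ be a small constant, $K$ a large constant and $n\ge K\nu$. On $D^\pm=B^\pm\cap B_{4r_0}$, put
$$
s(x)=|\rho(x\pm s_0e_N)|,\qquad s_0=K/n .
$$
Then $s$ is comparable to $\dd+s_0$. We consider the weights
\begin{equation}\label{family}
\ell=\lambda_0+\lambda_1s+\lambda_2s^{1+\eta}-\lambda_3|x'|^2-\lambda_4(|x'|-r_0)_+^4,
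\end{equation}
where $\lambda_0\in\R$, $|\lambda_1|,\lambda_2\in[1/2,2]$ and $\lambda_3,\lambda_4\in[0,1]$.

\begin{proposition}\label{side}
The constants $r_0$ and $K$ can be fixed so that the following holds for large $\nu$. If $\ell$ is given by \eqref{family}, $\tau\ge n\ge K\nu$, $0<\lambda\le1/\tau$ and $u$ is admissible, then
$$
\tau^3\big\|s^{(\eta-1)/2}e^{\tau\ell}u\big\|^2_{D^\pm\cap B_{2r_0}}\le C\|e^{\tau\ell}P_\eps u\|^2_{D^\pm}+C\lambda^{-4}\|e^{\tau\ell}u\|^2_{D^\pm\cap Z_\lambda},
$$
where $Z_\lambda=\{\dd\le8\lambda\}\cup\{|x|\ge3r_0/2\}$.
\end{proposition}

\noindent{\sc Proof:}
As $r_0$ and $s_0$ tend to zero, $\nabla s=\pm e_N+o(1)$ and $\nabla\ell=\lambda_1\nabla s+o(1)$ on $D^\pm$. By \eqref{rho},
$$
\ell''=\lambda_2\eta(1+\eta)s^{\eta-1}\nabla s\otimes\nabla s+O(s^{\alpha-1}).
$$
Since $\eta<\alpha$, the remainder is $o(s^{\eta-1})$. Therefore, for small $r_0$ and $s_0$, \eqref{pc} holds with $c_1=1/4$ and $\varpi=\eta s^{\eta-1}/10\ge1$. Moreover,
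$$
\varpi\le1/s,\qquad|\nabla\Delta\ell|+|\nabla\varpi|\le C\varpi/s,\qquad1/s\le C\tau/K .
$$
Thus \eqref{slow} and $\tau\ge\nu/\kappa$ hold for large $K$.

Apply Proposition~\ref{carl} to $\chi_0(x)\chi_1(|\rho|/\lambda)1_{D^\pm}u$. Here $\chi_0\in C_c^\infty(B_{3r_0})$ equals $1$ on $B_{2r_0}$, while $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$. The derivatives of order $i=1,2$ of the cut-off are $O(\lambda^{-i})$. We estimate the commutator by \eqref{cacc}, taking for $\theta$ the product of $e^{\tau\ell}$ and a cut-off supported in $D^\pm\cap Z_\lambda$ with gradient $O(1/\lambda)$. This gives the right-hand side of the statement. Finally, the region $\{|\rho|\le2\lambda\}\subset Z_\lambda$ can be added on the left, because $\tau^3\varpi\le\lambda^{-4}$.
\Fin

We take $r_0$ so small that, in addition, $\overline{B_{5r_0}}\subset B$ and, in $B_{4r_0}$,
\begin{equation}\label{r0}
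|\nabla\gamma_0|\le\tfrac1{10},\quad\dd\le|h|\le2\dd,\quad|\rho|^\eta\le\tfrac12,\quad\tfrac12\le\partial_N(s+s^{1+\eta})\le2\ \text{ on }D^+ .
\end{equation}

\section{An estimate near the interface}\label{S3}

Roughness is used only in this section. Given $c_0,C_0>0$, let $\mathcal G$ be the set of $C^1$ functions $\gamma$ on $\R^{N-1}$ such that $\gamma(0)=0$, $\nabla\gamma(0)=0$, the $\alpha$-H\"older seminorm of $\nabla\gamma$ is at most $C_0$, and \eqref{rough} holds in the unit ball. This set is compact for locally uniform convergence, and its elements satisfy $|\gamma(x')|\le C_0|x'|^{1+\alpha}$.

Let $\mathcal T$ be the set of functions $H(x',t)$ whose Fourier transform $\widehat H(\xi,\sigma)$ belongs to $C_c^\infty((\R^{N-1}\setminus\{0\})\times\R)$. For a polynomial $p$, we denote by $|p|$ the largest modulus of its coefficients.

\begin{lemma}\label{alg}
For every integer $m\ge0$, there are $H_1,\dots,H_I\in\mathcal T$ and $C>0$ such that
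$$
|p_1|+|p_2|\le C\max_{i\le I}\Big|\iint(p_1\gamma+p_2\gamma^2)H_i\,dx'dt\Big|
$$
for all $\gamma\in\mathcal G$ and all real polynomials $p_1(x',t)$, $p_2(x',t)$ of degree at most $m$.
\end{lemma}

\noindent{\sc Proof:}
The triples $(\gamma,p_1,p_2)$ with $|p_1|+|p_2|=1$ form a compact set, on which each integral is continuous. So it is enough to find, for each triple, one $H\in\mathcal T$ giving a non-zero integral.

Suppose that there is none. Using tensor products, we see that, for each $t$, the Fourier transform in $x'$ of $p_1\gamma+p_2\gamma^2$ is supported at the origin. Fix $t$ such that $(p_1,p_2)(\cdot\,,t)\not\equiv0$. Then $p_2\gamma^2+p_1\gamma$ is a polynomial in $x'$.

If $2p_2\gamma+p_1\ne0$ at some point of the unit ball, the implicit function theorem shows that $\gamma$ is smooth near that point. Otherwise $p_2\not\equiv0$, and $\gamma=-p_1/(2p_2)$ is smooth in some smaller ball. Both conclusions contradict \eqref{rough}, since $\alpha<1$.
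\Fin

Let $Q_r(x_*,t_*)=B(x_*,r)\times(t_*-r^2,t_*+r^2)$. For small $\delta>0$, set
$$
L=\delta^{-\eta},\qquad R=L\delta,\qquad E_\delta=\{x\in D^+:\dd(x)\ge\delta/2\}.
$$
The next result says that, if $\psi$ is very small in $E_\delta$, then $X$ decreases between the scales $R$ and $\delta$ as if it vanished to second order on $S$.

\begin{proposition}\label{local}
Let $\delta$ be small, $x_*\in S\cap B_{2r_0}$ and $Q_{2R}(x_*,t_*)\subset Q$. With all cylinders centered at $(x_*,t_*)$, every solution of \eqref{adj} satisfies
$$
\frac1{\delta^{N+2}}\iint_{Q_{10\delta}}|X|^2\le\frac{C}{L^4R^{N+2}}\iint_{Q_{2R}}|X|^2+\frac C{\delta^{N+10}}\iint_{Q_{2R}\cap(E_\delta\times\R)}|\psi|^2 .
$$
\end{proposition}

\noindent{\sc Proof:}
Move $(x_*,t_*)$ to the origin, make the tangent plane horizontal with $B^+$ above, and take $\delta$ and $\delta^2$ as units of length and time. In $B_{3L}$, the interface becomes $\{x_N=\delta^\alpha\gamma(x')\}$. By \eqref{slab}, after extending the local graph function with a cut-off, we have $\gamma\in\mathcal G$, with $c_0$ and $C_0$ independent of $x_*$ and $\delta$. By \eqref{eta}, $\delta^\alpha\gamma=o(1)$ for $|x'|\le3L$. In particular, $B_{2L}\cap\{x_N>1\}$ corresponds to a subset of $E_\delta$.

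In $Q_{2L}$, the equations are now
\begin{equation}\label{scaled}
\varphi_t-\Delta\varphi=\delta^2(a\varphi+c\psi),\qquad\eps\psi_t-\Delta\psi=\delta^2\big(b_01_{\{x_N<\delta^\alpha\gamma\}}\varphi+d\psi\big).
\end{equation}
By homogeneity, it suffices to assume
\begin{equation}\label{norm}
\|X\|_{L^2(Q_{2L})}\le L^{(N+2)/2},\qquad\|\psi\|_{L^2(Q_{2L}\cap\{x_N>1\})}\le\delta^4
\end{equation}
and to prove that $\|X\|_{L^2(Q_{10})}\le CL^{-2}$. Put $\beta=\delta^2L^{N+4}$ and fix an integer $m\ge2/\eta$. By \eqref{eta},
\begin{equation}\label{sizes}
L^{-m}\le\delta^2,\qquad\delta^{-2\alpha}\beta\le L^{-2},\qquad\delta^\alpha\le L^{-2}.
\end{equation}

\smallskip\noindent{\sc Step 1: Removing the potentials.}
Write $X=(\varphi^0,\psi^0)+(\varphi^1,\psi^1)$. The second pair has the same right-hand sides as in \eqref{scaled}, zero lateral data on $Q_{2L}$ and zero initial data (none for $\psi^1$ if $\eps=0$). The energy and Poincar\'e inequalities give
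\begin{equation}\label{X1}
\|(\varphi^1,\psi^1)\|_{L^2(Q_{2L})}\le C\delta^2L^2\,L^{(N+2)/2}\le C\beta .
\end{equation}

The function $\varphi^0$ solves the heat equation. Let $b_1$ be the affine Taylor polynomial of the rescaled $b_0$ at the origin, so that $\nabla b_1=O(\delta)$ and $b_0-b_1=O(\delta^2|x|^2)$. By interior estimates, $\varphi^0$ is bounded in $Q_L$ and $F=b_1\varphi^0$ satisfies
\begin{equation}\label{derF}
|D_x^i\partial_t^jF|\le C_{i,j}L^{-i-2j}\quad\text{in }Q_L .
\end{equation}
Let $p(x,t)$ be the Taylor polynomial of $F$ of degree $m$ at the origin. Then
\begin{equation}\label{taylor}
|p|\le C,\qquad|b_0\varphi^0-p(x,t)|\le C\delta^2(1+|x|+|t|)^{m+1}\quad\text{in }Q_L .
\end{equation}

The function $\psi^0$ solves $\eps\psi^0_t=\Delta\psi^0$. Iterating the Caccioppoli inequality and using the Sobolev embedding in $x$, we obtain, uniformly in $\eps$,
$$
\sup_{x\in B_L}\|D_x^i\psi^0(x,\cdot)\|_{L^2(-L^2,L^2)}\le C_iL^{1-i}.
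$$
Regard $\psi^0$ as a function of $x$ with values in $L^2(-L^2,L^2)$. It differs from its Taylor polynomial of degree $m$ by $O(\delta^2|x|^{m+1})$. By \eqref{norm} and \eqref{X1}, its $L^2$ norm on the ball $B(2e_N,1)$ is $O(\beta)$. Hence the coefficients of that polynomial are $O(\beta)$. Together with \eqref{X1}, this gives
\begin{equation}\label{psi}
\big\|(1+|x|)^{-m-N-1}\psi\big\|_{L^2(Q_L)}\le C\beta .
\end{equation}

\smallskip\noindent{\sc Step 2: Testing against boundary layers.}
For each $H=H_i$ of Lemma~\ref{alg}, define
$$
\Hh(x,t)=\frac1{(2\pi)^N}\iint e^{{\rm i}\xi\cdot x'+{\rm i}\sigma t}\,e^{x_N\sqrt{|\xi|^2-{\rm i}\eps\sigma}}\,\widehat H(\xi,\sigma)\,d\xi\,d\sigma,
$$
with the principal square root, whose real part is at least $|\xi|$. Then $-\eps\Hh_t-\Delta\Hh=0$ and $\Hh=H$ for $x_N=0$. In $\{x_N\le2\}$, the function $\Hh$ and its derivatives decay faster than any power of $|x|+|t|$, uniformly in $\eps$. For each $x_N$, all the moments of $\Hh$ in $(x',t)$ vanish. Therefore
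\begin{equation}\label{flat}
\iint_{\{x_N<0\}}p\,\Hh\,dx\,dt=0 .
\end{equation}

Let $\chi=\chi_2(x/L,t/L^2)\chi_3(x_N)$, where $\chi_2\in C_c^\infty(Q_1)$ equals $1$ on $Q_{1/2}$, $\chi_3=1$ on $(-\infty,1]$ and $\chi_3=0$ on $[2,\infty)$. Multiply the second equation of \eqref{scaled} by $\chi\Hh$ and integrate by parts. The function $(\eps\partial_t+\Delta)(\chi\Hh)$ is bounded. It vanishes in $Q_{L/2}\cap\{x_N<1\}$ and is smaller than any power of $\delta$ outside $Q_{L/2}$. By \eqref{norm}, the left-hand side is thus $O(\delta^4)$. Divide by $\delta^2$ and use \eqref{X1}, \eqref{taylor} and \eqref{psi}. We get
$$
\iint_{\{x_N<\delta^\alpha\gamma\}}p\,\chi\Hh\,dx\,dt=O(\beta).
$$

Now subtract \eqref{flat}. Up to an error smaller than any power of $\delta$, what remains is the integral of $p\Hh$ from $x_N=0$ to $x_N=\delta^\alpha\gamma(x')$, over $|x'|\le L/4$, $|t|\le L^2/16$. Expand $p\Hh$ to first order in $x_N$ and extend the resulting integrals to all $(x',t)$. With
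$$
p_1=\delta^\alpha p|_{x_N=0},\qquad p_2=\tfrac12\delta^{2\alpha}\partial_Np|_{x_N=0},
$$
the result is
$$
\iint(p_1\gamma+p_2\gamma^2)H\,dx'dt+\frac{\delta^\alpha}2\iint p_1\gamma^2\,\partial_N\Hh|_{x_N=0}\,dx'dt=O(\beta+\delta^{3\alpha}).
$$

\smallskip\noindent{\sc Step 3: Conclusion.}
The second term on the left is $O(\delta^\alpha|p_1|)$. For small $\delta$, it is absorbed when we apply Lemma~\ref{alg}, and we find
$$
|p_1|+|p_2|\le C(\beta+\delta^{3\alpha}).
$$
By \eqref{sizes}, $|F(0)|+|\nabla_xF(0)|\le CL^{-2}$. By \eqref{derF}, $F=O(L^{-2})$ in $Q_{10}$. The same holds for $\varphi^0$, because $|b_1|$ is bounded from below there. Finally, $\varphi^1$ and $\psi$ are $O(\beta)$ in $L^2(Q_{10})$ by \eqref{X1} and \eqref{psi}, and $\beta\le L^{-2}$.
\Fin

\section{The null controllability of the linearized system}\label{S4}

We first combine the previous estimates.

\begin{proposition}\label{key}
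There are $\nu_0,C>0$ such that, for $T\le1$ and $\nu\ge\max\{\nu_0,1/T\}$, every solution of \eqref{adj} satisfies
\begin{equation}\label{keyest}
|X(T)|_\eps\le e^{C\nu^{1+2\eta}}\Big(\|\psi\|_\Og+e^{-\nu^2T/16}|X(0)|_\eps\Big).
\end{equation}
\end{proposition}

\noindent{\sc Proof:}
{\sc Step 1: Localization.}
The Lipschitz function
$$
\ell_0=-|\rho|+|\rho|^{1+\eta}-|x'|^2
$$
vanishes at the origin and is negative elsewhere in $\overline{B_{4r_0}}$. Choose $\kappa_1>0$ and a ball $B_0\subset B_{r_0}$ such that $\ell_0\le-3\kappa_1$ in $B_{4r_0}\setminus B_{r_0}$ and $\ell_0\ge-\kappa_1$ in $B_0$. Take $n=K_1\nu$, where the constant $K_1\ge K$ is so large that the factor $e^{C\nu}$ in \eqref{global} is at most $e^{\kappa_1n}$. Set
$$
W=e^{n\ell_0}\le1,\qquad\Nn=\|WU\|_{B_{4r_0}} .
$$
Then \eqref{global} gives
\begin{equation}\label{shell}
\|U\|_\Om\le e^{2\kappa_1n}(\Nn+\E),\qquad\|WU\|_{B_{4r_0}\setminus B_{r_0}}\le e^{-\kappa_1n}(\Nn+\E).
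\end{equation}
On $D^\pm$, the weight $\ell_1=-s+s^{1+\eta}-|x'|^2$ is of the form \eqref{family}. Since $s=|\rho|+O(1/n)$, the function $e^{n\ell_1}$ is comparable to $W$.

We choose
$$
\delta=n^{-1/(1-\eta)},\qquad M=n^{1+2\eta}.
$$
Then $R=1/n$ and $L=n^{\eta/(1-\eta)}$. Note that $M\le n^{1+\alpha}$, and that $M\delta$ and $Ln^{-\eta}$ are positive powers of $n$. Our aim is to prove that $\Nn\le e^{CM}\E$.

\smallskip\noindent{\sc Step 2: The observed component is small close to $S$.}
On $D^+$, let
$$
\ell_2=s+s^{1+\eta}-s_0-s_0^{1+\eta}-(|x'|-r_0)_+^4 .
$$
By \eqref{rho}, $s=s_0+O(n^{-1-\alpha})=s_0+O(1/M)$ on $S$. So \eqref{r0} gives
\begin{equation}\label{l2}
\frac h2-\frac CM\le\ell_2+(|x'|-r_0)_+^4\le2h+\frac CM\quad\text{in }D^+ .
\end{equation}
Let $G_0=\{x\in\overline{B_{4r_0}}:h\ge\frac12(r_0/4)^4\}$, a compact subset of $G$. If $x\in D^+\setminus G_0$ and $|x|\ge3r_0/2$, then $|x'|\ge5r_0/4$. It follows from \eqref{l2} that $\Phi=n\ell_1+M\ell_2$ satisfies
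$$
e^\Phi\le CW\ \text{ in }(D^+\cap Z_{1/M})\setminus G_0,\qquad e^\Phi\le e^{CM}\ \text{ in }D^+ .
$$
We use \eqref{inter}, with $\tau$ a large multiple of $M$, and the first inequality of \eqref{shell}. This gives
$$
\|e^\Phi u_2\|_{D^+\cap G_0}\le\Nn+e^{CM}\E .
$$

For large $\nu$, the weight $\Phi/M$ is of the form \eqref{family}. Apply Proposition~\ref{side} to $u_2$ on $D^+$, with $\tau=M$ and $\lambda=1/M$. There $P_\eps u_2=du_2+g_2$. The term $du_2$ is absorbed by the left-hand side in $B_{2r_0}$, and is dominated by the last term outside $B_{2r_0}$. We obtain
$$
\|e^\Phi u_2\|_{D^+\cap B_{2r_0}}\le CM^{1/2}\Nn+e^{CM}\E .
$$
In $E_\delta\cap B_{r_0}$, \eqref{l2} gives $W\le Ce^{-M\delta/4}e^\Phi$. Outside $B_{r_0}$ we use \eqref{shell}. Thus
\begin{equation}\label{ext}
\|Wu_2\|_{E_\delta}\le\big(CM^{1/2}e^{-M\delta/4}+e^{-\kappa_1n}\big)\Nn+e^{CM}\E .
\end{equation}
The coefficient of $\Nn$ decays faster than any power of $n$.

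\smallskip\noindent{\sc Step 3: Both components are small in a thin layer.}
Multiply the inequality of Proposition~\ref{local} by $W(x_*)^2e^{-2\nu^2\vartheta(t_*)}$ and integrate over $x_*\in S\cap B_{2r_0}$ and $t_*\in(T/8,7T/8)$. For large $\nu$, the cylinders $Q_{2R}(x_*,t_*)$ lie in $B_{3r_0}\times(0,T)$. On each of them, $We^{-\nu^2\vartheta}$ varies by a bounded factor.

Let $|x|\le3r_0/2$, $\dd(x)\le8\delta$ and $t\in(T/8,7T/8)$. Then $(x,t)$ belongs to $Q_{10\delta}(x_*,t_*)$ for a set of centers of measure at least $\delta^{N+1}/C$. On the other hand, any point belongs to $Q_{2R}(x_*,t_*)$ for a set of centers of measure at most $CR^{N+1}$. Put $\Lambda=B_{4r_0}\cap\{\dd\le2R\}$. By Fubini's theorem and \eqref{eqU},
\begin{equation}\label{layer}
\delta^{-4}\|WU\|^2_{B_{3r_0/2}\cap\{\dd\le8\delta\}}\le\frac{Cn^4}L\|WU\|_\Lambda^2+n^C\big(\|Wu_2\|^2_{E_\delta}+\E^2\big).
\end{equation}
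Here we have used that $\delta^{-3}L^{-4}R^{-1}=n^4/L$.

\smallskip\noindent{\sc Step 4: Absorption.}
Apply Proposition~\ref{side} to $u_1$ and $u_2$, on both sides of $S$, with $\ell=\ell_1$, $\tau=n$ and $\lambda=\delta$. We have $s^{\eta-1}\ge1$ everywhere and $s^{\eta-1}\ge n^{1-\eta}/C$ in $\Lambda$. We use \eqref{eqU} for the right-hand sides and \eqref{shell} for all the integrals outside $B_{r_0}$. This yields
\begin{align*}
n^3\Nn^2+n^{4-\eta}\|WU\|_\Lambda^2&\le C(\Nn^2+\E^2)+n^Ce^{-2\kappa_1n}(\Nn+\E)^2\\
&\quad+C\delta^{-4}\|WU\|^2_{B_{3r_0/2}\cap\{\dd\le8\delta\}} .
\end{align*}
Insert \eqref{layer} and then \eqref{ext}. Since $n^4/L=o(n^{4-\eta})$, all the terms that do not contain $\E$ are absorbed for large $\nu$. Hence $\Nn\le e^{CM}\E$ and, by \eqref{shell}, $\|U\|_\Om\le e^{CM}\E$.

Finally, for $|t-T/2|\le1/(4\nu^2)$ we have $\zeta=1$ and $\nu^2\vartheta\le1$. Averaging \eqref{energy} over these $t$, with $t'=T$, gives $|X(T)|_\eps\le C\nu\|U\|_\Om$. This proves \eqref{keyest}.
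\Fin

\noindent{\sc Proof of Theorem~\ref{th1}:}
Choose $\eta$ satisfying \eqref{eta} and so small that $k'=(1+2\eta)/(1-2\eta)\le k$. For $T\le1$, take $\nu=AT^{-1/(1-2\eta)}$ in \eqref{keyest}. Then $\nu^{1+2\eta}=A^{1+2\eta}T^{-k'}$ and $\nu^2T=A^2T^{-k'}$. If $A$ is a large constant, we get
\begin{equation}\label{step}
|X(T)|_\eps^2\le e^{C_1/T^{k'}}\|\psi\|_\Og^2+e^{-1/T^{k'}}|X(0)|_\eps^2 .
\end{equation}

We remove the last term by the telescoping argument of \cite{Mi}. Let $\theta=(C_1/(C_1+1))^{1/k'}<1$ and put
$$
t_j=\theta^jT,\qquad\pi_j=\exp\big(-C_1(t_j-t_{j+1})^{-k'}\big).
$$
The constants in \eqref{step} are invariant under translations in time. Applying it on $(t_{j+1},t_j)$, we find
$$
\pi_j|X(t_j)|_\eps^2-\pi_{j+1}|X(t_{j+1})|_\eps^2\le\int_{t_{j+1}}^{t_j}\!\int_\Og|\psi|^2 .
$$
Since $\pi_j\to0$ and $|X(t_j)|_\eps$ is bounded, summation gives the observability inequality
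\begin{equation}\label{obs}
|X(T)|_\eps\le e^{C/T^k}\|\psi\|_{L^2(\Og\times(0,T))},\qquad T\le1 .
\end{equation}

If $(y,z)$ solves \eqref{lin} and $X$ solves \eqref{adj} with the coefficients evaluated at $T-t$, then
\begin{align*}
(y(T),\varphi(0))+\eps(z(T),\psi(0))&=(y^0,\varphi(T))+\eps(z^0,\psi(T))\\
&\quad+\iint_{\Og\times(0,T)}w(x,t)\psi(x,T-t).
\end{align*}
By \eqref{obs}, the map $\psi|_{\Og\times(0,T)}\mapsto-(y^0,\varphi(T))-\eps(z^0,\psi(T))$ is a well-defined linear form, of norm at most $e^{C/T^k}|(y^0,z^0)|_\eps$. The Riesz theorem provides a control $w$ with this bound for which $|(y,z)(T)|_\eps=0$.

For an arbitrary $T>0$, we apply this result on $(0,T_1)$, with $T_1=\frac12\min\{T,1\}$, and extend $w$, $y$ and $z$ by zero.
\Fin

\section{The semilinear system and an asymptotic property}\label{S5}

We follow the fixed-point scheme of \cite{FLM}. It applies because the constant in Theorem~\ref{th1} depends on $a$ and $c$ only through their $L^\infty$ norms.

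\medskip\noindent{\sc Proof of Theorem~\ref{th2}:}
We work on $(0,T_1)$, with $T_1$ as above, and extend by zero at the end. Let $L_0$ be a Lipschitz constant of $F_0$ and $f_0$. For $j\ge1$, set
$$
A_j(r)=\frac{rF_0(r)}{r^2+j^{-2}},\qquad C_j(r)=\frac{rf_0(r)}{r^2+j^{-2}} .
$$
These functions are continuous and bounded by $L_0$, and
\begin{equation}\label{approx}
|rA_j(r)-F_0(r)|+|rC_j(r)-f_0(r)|\le L_0/j .
\end{equation}

Given $\hat y\in L^2(\Om\times(0,T_1))$, consider \eqref{lin} with $a=A_j(\hat y)$ and $c=C_j(\hat y)$. Let $\Psi(\hat y)$ be the set of first components of the solutions such that $|(y,z)(T_1)|_\eps=0$ and $w$ satisfies \eqref{cost}. By the proof of Theorem~\ref{th1}, the constant can be chosen independently of $\hat y$, $j$ and $\eps$ so that $\Psi(\hat y)\ne\emptyset$. This set is convex. By the energy estimate, uniformly in $\hat y$, $j$ and $\eps$,
\begin{equation}\label{bounds}
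y,z\text{ are bounded in }L^2(0,T_1;H^1_0),\qquad y_t,\eps z_t\text{ are bounded in }L^2(0,T_1;H^{-1}).
\end{equation}
By the Aubin--Lions lemma, all the sets $\Psi(\hat y)$ lie in one compact convex subset of $L^2(\Om\times(0,T_1))$.

The graph of $\Psi$ is closed. Indeed, let $\hat y_i\to\hat y$ and $y_i\in\Psi(\hat y_i)$ with $y_i\to y$. Along a subsequence, the coefficients converge boundedly almost everywhere, and $z_i$ and $w_i$ converge weakly. By \eqref{bounds}, we can pass to the limit in the equations and in the conditions at $t=0$ and $t=T_1$.

Kakutani's theorem gives a fixed point for each $j$. Letting $j\to\infty$ and using \eqref{approx} and \eqref{bounds}, we obtain a solution $(y_\eps,z_\eps)$ of \eqref{semi} with $|(y_\eps,z_\eps)(T_1)|_\eps=0$, whose control $w_\eps$ satisfies \eqref{cost}.

Now let $\eps\to0$. The bounds \eqref{cost} and \eqref{bounds} still hold. Along a subsequence, $y_\eps\to y$ strongly in $L^2$, while $z_\eps\to z$ and $w_\eps\to w$ weakly. Also, $\eps\partial_tz_\eps\to0$ in the sense of distributions. Since the system is linear in $z$ and $w$, the limit solves \eqref{semi} with $\eps=0$, $y(0)=y^0$ and $y(T_1)=0$. Hence $w$, extended by zero, is a null control.
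\Fin

\section{Appendix A: Some technical results}

{\sc Well-posedness and energy estimates.}
For $\eps>0$, the systems considered above are standard parabolic systems. For $\eps=0$, the operator $-\Delta-d(\cdot\,,t)$ is uniformly coercive on $H^1_0(\Om)$ by \eqref{coef}. Solving the second equation leaves a heat equation with a perturbation that is uniformly Lipschitz on $L^2(\Om)$. In both cases there is a unique weak solution.

Multiply the equations by $y$ and $z$. Coercivity and Young's inequality give, uniformly in $\eps\in[0,1]$,
$$
\frac d{dt}|(y,z)|_\eps^2+\frac1C\big(\|\nabla y\|^2+\|\nabla z\|^2\big)\le C\|y\|^2+C\|w\|_{L^2(\Og)}^2 .
$$
Gronwall's lemma and the equations yield \eqref{bounds}. The same computation for \eqref{adj} yields \eqref{energy}.

\medskip\noindent{\sc Proof of Proposition~\ref{generic}:}
On a ball of radius $r$, any $g\in C^{1,\alpha}$ lies within $\|g\|_{C^{1,\alpha}}r^{1+\alpha}$ of an affine function. So \eqref{rough} survives small perturbations, with $c_0/2$ in place of $c_0$.

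For density, we saturate the wavelet coefficients, a device familiar from multifractal analysis \cite{Ja}. Extend $\gamma$ to a compactly supported function in $C^{1,\alpha}(\R^{N-1})$. Take a real orthogonal basis of compactly supported $C^2$ wavelets, and denote by $\Theta_{j,i}$ the wavelets of generation $j\ge0$, normalized in $L^\infty$. They are orthogonal to affine functions. Moreover, a series $\sum e_{j,i}\Theta_{j,i}$ with $|e_{j,i}|\le2^{-j(1+\alpha)}$ has $C^{1,\alpha}$ norm at most $C$; see \cite{Me}.

Let $\sigma_{j,i}=\pm1$ be the sign of the corresponding coefficient of $\gamma$, with either choice if the coefficient is zero. For $\lambda>0$, put
$$
\gamma_\lambda=\gamma+\lambda\sum_{j,i}\sigma_{j,i}2^{-j(1+\alpha)}\Theta_{j,i}.
$$
Then $\|\gamma_\lambda-\gamma\|_{C^{1,\alpha}}\le C\lambda$, and each coefficient of $\gamma_\lambda$ of generation $j$ has modulus at least $\lambda2^{-j(1+\alpha)}$. Every ball $B'(x',r)\subset B'$ contains the support of a wavelet with $2^{-j}\ge r/C$. Testing $\gamma_\lambda-A$ against this wavelet gives \eqref{rough}.
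\Fin

\noindent{\sc Proof of Proposition~\ref{smooth}:}
Let $\varrho_0\in C^{2,1}(\overline\omega)$ be positive in $\omega$, with $\varrho_0=0$ and $\nabla\varrho_0\ne0$ on $\partial\omega$. On each Whitney cube of $\omega$, take the second-order Taylor polynomial of $\varrho_0$ at the center. Glue these polynomials with a Whitney partition of unity. The resulting function $\varrho\in C^\infty(\omega)$ satisfies
$$
|D^i(\varrho-\varrho_0)|\le C\varrho_0^{3-i}\quad(0\le i\le3),\qquad|D^4\varrho|\le C/\varrho_0 .
$$
After a modification away from $\partial\omega$, it is also positive in $\omega$.

Let $\psi=\varrho^2$ in $\omega$ and $\psi=0$ elsewhere. Then $\psi\in H^2(\Om)$, and its derivatives up to order four are bounded in $\omega$. Thus $\varphi=-\Delta\psi$ belongs to $C^{1,1}(\overline\omega)$, and $\varphi=-2|\nabla\varrho|^2<0$ on $\partial\omega$. Extend $\varphi$ to a function in $C^{1,1}(\overline\Om)$ which is negative in $\Om\setminus\omega$ and coincides near $\partial\Om$ with a negative first Dirichlet eigenfunction.

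Then $\varphi^2+\psi^2>0$ in $\Om$ and $|\Delta\varphi|\le C(\varphi^2+\psi^2)^{1/2}$. So the functions
$$
a=-\frac{\varphi\,\Delta\varphi}{\varphi^2+\psi^2},\qquad c=-\frac{\psi\,\Delta\varphi}{\varphi^2+\psi^2}
$$
are bounded. By construction, $-\Delta\varphi=a\varphi+c\psi$, $-\Delta\psi=1_\omega\varphi$ and $\psi=0$ in $\Og$. Consequently, $(y(t),\varphi)+\eps(z(t),\psi)$ is constant along every solution of \eqref{lin}, whatever the control. Since $\varphi\not\equiv0$, this rules out both null and approximate controllability.
\Fin

\end{document}
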